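# Directional Gradients Recover the Gradient of the Decision Risk at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perturbation Gradient (PG) losses of Gupta and Huang approximate the *value* of the decision risk when every predictor in the class has a Lipschitz log density. Training, however, uses their *gradients*. We ask whether these approximate the gradient of the decision risk. The density assumption looks too weak for this, because it constrains each predictor separately. We prove that, for any smoothly parametrized class, it nevertheless forces the decision risk to have a gradient that is Lipschitz up to logarithms. This holds for every compact feasible region, with dimension-free constants. Consequently, with $p$ parameters and $n$ samples, the empirical PG gradient is uniformly within $\tilde O((p/n)^{1/3})$ of the true gradient. Every stationary point of the training loss is therefore stationary for the decision risk to the same accuracy. Up to logarithms, no learner improves on either rate. Our results allow arbitrary misspecification.

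## 1 Introduction

Consider a decision maker who observes a context $X$, chooses $z$ from a compact set $\mathcal Z\subset\mathbb R^d$, and pays $Y^\top z$. A predictor $f_w$ with parameter $w\in\mathbb R^p$ induces a plug-in policy, whose *decision risk* is
$$R(w)=\mathbb E\,\ell(f_w(X),Y),\qquad \ell(t,y)=y^\top\hat\pi(t),\qquad \hat\pi(t)\in\arg\min_{z\in\mathcal Z}t^\top z .$$
The goal is to make $R$ small using $n$ i.i.d. copies of $(X,Y)$ and a solver for $\hat\pi$. The class need not contain $\mathbb E[Y\mid X]$.

Since $\ell$ is typically discontinuous, Gupta and Huang [1] replace it with a finite difference of $V(t)=\min_{z\in\mathcal Z}t^\top z$:
$$\hat\ell_h(t,y)=\frac{V(t+ahy)-V(t-(1-a)hy)}{h}.$$
The choices $a=0,\frac12,1$ give the backward, central and forward PG losses. We allow any $a\in[0,1]$. If $J_w(x)$ is the Jacobian of $f_w(x)$ in $w$, two solver calls produce the *PG gradient*
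$$g_h(w)=\frac1h\,J_w(X)^\top\big[\hat\pi(f_w(X)+ahY)-\hat\pi(f_w(X)-(1-a)hY)\big].$$

The analysis in [1] shows that $\mathbb E\hat\ell_h$ is within $O(h)$ of $R$, and deduces that a global minimizer of the empirical PG loss is nearly best in class. Finding that minimizer is NP-hard, so in practice one follows $g_h$ to a stationary point. The justification in [1] is that $g_h$ is "informative," meaning unbiased for the gradient of the *surrogate* risk.

Is it informative about $R$? Closeness of values does not answer this, since uniformly close functions can have unrelated derivatives. It is not even clear that $\nabla R$ exists. The derivative depends on how predictions near a decision boundary move with $w$, and the density assumption of [1] describes only where the predictions are. If that assumption is imposed at a single $w$, the expected PG gradient can have the wrong sign (Example 4.4).

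Our main finding is that imposing the assumption throughout the class, as [1] does, rules this out for smooth parametrizations.

### 1.1 Contributions

- We prove that $R$ is differentiable and that $\nabla R$ is Lipschitz up to logarithms (Theorem 3.1). We need no regularity of the joint law of predictions and Jacobians, and no structure on $\mathcal Z$. A logarithm is unavoidable (Proposition 4.3).
- We show that the PG gradient estimates $\nabla R$ with bias $\tilde O(h)$ and second moment $\tilde O(1/h)$ (Corollary 3.2). Its sample average has uniform error $\tilde O((p/n)^{1/3})$ for a suitable $h$ (Theorem 3.3).
- We deduce that every stationary point of the empirical PG loss is nearly stationary for $R$, and that a simple gradient method attains the same accuracy. In Euclidean norm, $\tilde O(\varepsilon^{-5})$ solver calls give an $\varepsilon$-stationary point in any dimension (Theorem 3.4).
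- We prove that $(p/n)^{1/3}$ is the minimax rate, up to logarithms, both for estimating $\nabla R$ and for finding a stationary point (Theorem 4.1). The choice $h\asymp n^{-1/2}$, suggested in [1] for polyhedral regions, misses this rate (Proposition 4.2).

### 1.2 Related Work

The closest result is the loss gradient theorem of McAllester, Hazan and Keshet [2], extended to neural networks by Song et al. [3]. For finite $\mathcal Z$, and under regularity of the joint feature distribution, it shows that $\mathbb E g_h(w)\to\nabla R(w)$ as $h\to0$. It gives no rate. For a single threshold, $g_h$ is a kernel estimator of a probability sensitivity, as studied by Hong and Liu [4]. They obtain rates by assuming smoothness of the density-weighted conditional mean of the Jacobian. We avoid that hypothesis.

Recent work in decision-focused learning does not cover the question. Aubin-Frankowski et al. [5] bound the bias in value of the randomly perturbed policies of Berthet et al. [6]. Bennouna et al. [7] study the landscape of a different surrogate. Benslimane et al. [8] prove stationarity guarantees under smoothness conditions that, as they note, exclude PG losses. Ziliaskopoulos, Vinel and Smith [9] expand the regret to second order, but only for polytopes and around the true conditional mean. Uniform convergence of gradients is known for smooth losses [10]. To our knowledge, ours are the first finite-sample guarantees relating PG gradients to $\nabla R$ for general feasible regions.

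Our proofs borrow several ideas. Bounding the trace of a smoothed Hessian through integration by parts is familiar from online learning [11]. Deducing smoothness from approximation at all scales is the method of Bernstein's inverse theorems [12]. Tomography offers an $L^2$ analogue of Theorem 3.1: the Radon transform of a compactly supported function is as smooth in the angle as in the offset [13]. Cube-root rates for threshold rules go back at least to Kim and Pollard [14].

### 1.3 Notation and Preliminaries

The symbol $\lesssim$ hides universal constants, $\tilde O$ also hides logarithms, and $\Lambda(r)=\log(e/r)$. On $\mathbb R^d$, $\|\cdot\|$ is Euclidean. On $\mathbb R^p$ we fix an arbitrary norm $\|\cdot\|_\circ$ and measure gradients in its dual $\|\cdot\|_*$. We write $\bar g_{n,h}$ for the average of $g_h$ over $n$ samples.

Parameters range over a closed convex set $\mathcal W$. For constants $B,L,G>0$, we assume the following for all $w$ within distance $1/(LG)$ of $\mathcal W$. The first two assumptions are those of [1].

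**Assumption 1.1 (Boundedness).** $\|z\|\le B$ on $\mathcal Z$, and $\|Y\|\le1$ almost surely.

**Assumption 1.2 (Lipschitz Log Density).** Given $Y$, the prediction $f_w(X)$ has a density on $\mathbb R^d$ whose logarithm is $L$-Lipschitz.

**Assumption 1.3 (Smooth Parametrization).** The map $w\mapsto f_w(x)$ is $C^2$. There is $\Gamma=\Gamma(X)\ge1$ with $\mathbb Ee^\Gamma\le3$ such that, whenever $\|u\|_\circ\le 1$,
$$\|\partial_uf_w(X)\|\le G\,\Gamma,\qquad\|\partial_u^2f_w(X)\|\le LG^2\,\Gamma^2 .$$

Any subexponential envelope can be brought to this form by enlarging $G$. For example, Assumptions 1.2 and 1.3 hold for $f_W(x)=Wx$ if $X$ is subexponential, $X\mid Y$ has a uniformly Lipschitz log density, and the $d$-th singular value of $W$ stays bounded away from zero.

Replacing $(z,f,h,w)$ by $(z/B,Lf,Lh,LGw)$, **we take $B=L=G=1$**. Gradients are then measured in units of $BLG$. By "dimension-free" we mean that $d$ and $p$ enter only through these three constants.

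## 2 Smoothing the Plug-in Objective

For $\xi\sim N(0,I_d)$ and $\sigma>0$, define
$$V_\sigma(t)=\mathbb E\,V(t+\sigma\xi),\qquad \ell_\sigma(t,y)=\mathbb E\,\ell(t+\sigma\xi,y)=y^\top\nabla V_\sigma(t).$$
These functions appear only in the analysis. Although $\sigma\xi$ has length about $\sigma\sqrt d$, concavity of $V$ makes its average effect of order $\sigma^2$.

**Lemma 2.1 (Properties of the Smoothed Loss).** *Let $T$ have a density with 1-Lipschitz logarithm, and let $\|y\|\le1$. Then*

a) $V\ge V_\sigma$, $\ \mathbb E[V(T)-V_\sigma(T)]\le\sigma^2/2$, *and* $\mathbb E\|\nabla_t\ell_\sigma(T,y)\|\le1$;

b) $|\mathbb E[\ell(T,y)-\ell_\sigma(T,y)]|\le\sigma^2/2$;

c) $\big|\frac{d^j}{ds^j}\ell_\sigma(t+sv,y)\big|\le\sqrt{j!}\,(\|v\|/\sigma)^j$ *for all $t,v\in\mathbb R^d$, $s\in\mathbb R$ and $j\ge0$.*

The same smoothing controls the solver's response to the *worst* small change in costs. We need the worst case because the Jacobian may depend arbitrarily on the prediction. For $r>0$, let
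$$S_r(t)=\min\{2,\ 5(V(t)-V_{2r}(t))/r\}.$$

**Lemma 2.2 (Worst-Case Solution Stability).** *If $\|t'-t\|\le r$, every minimizer $z'$ for the cost $t'$ satisfies $\|z'-\hat\pi(t)\|\le S_r(t)$. For $T$ as in Lemma 2.1, $\mathbb ES_r(T)\le10r$.*

## 3 Performance Guarantees

Assumptions 1.1–1.3 hold throughout this section.

**Key Intuition.** Take $d=p=1$, $\mathcal Z=\{0,1\}$ and $Y=1$, so that $R(w)=\mathbb P(f_w(X)<0)$. Let $q_w$ be the density of $f_w(X)$. Formally, $R'(w)=-j_w(0)$, where
$$j_w(t)=q_w(t)\,\mathbb E[\partial_wf_w(X)\mid f_w(X)=t]$$
is the flux of predictions through $t$. The expected PG gradient averages $-j_w$ over a window of length $h$. We therefore need $j_w$ to be regular, whereas Assumption 1.2 mentions only its first factor.

Suppose that $j_w$ oscillated with amplitude $A$ and wavelength $\sigma$. A smooth parametrization cannot reverse the velocities of the predictions quickly. Moving $w$ by about $\sigma$ would thus create ripples of height about $A$ in the density. The density at the *new* parameter is Lipschitz too, so $A\lesssim\sigma$.

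The proof makes this precise without constructing a flux. We split $R$ into one piece per dyadic scale $\sigma$. Each piece has size $O(\sigma^2)$ and is close to a polynomial of logarithmic degree on segments of length nearly $\sigma$. Bernstein's inequality for polynomials then bounds its derivatives.

### 3.1 Expected Gradient Error

It is convenient to treat the perturbation as one more parameter. Define
$$\bar R(w,\lambda)=\mathbb E\,\ell(f_w(X)+\lambda Y,Y),\qquad\|(w,\lambda)\|_\circ=\|w\|_\circ+|\lambda| ,$$
so that $R=\bar R(\cdot,0)$.

**Theorem 3.1 (Automatic Smoothness).** *The function $\bar R$ is continuously differentiable on a neighborhood of $\mathcal W\times\mathbb R$. If $\theta,\theta'\in\mathcal W\times\mathbb R$ and $r=\|\theta-\theta'\|_\circ\in(0,1]$, then*
$$\|\nabla\bar R(\theta)-\nabla\bar R(\theta')\|_*\lesssim r\,\Lambda(r)^5 .$$
*In particular, the same bound holds for $\nabla R$.*

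The expected PG loss is an average of $\bar R(w,\lambda)$ over values $|\lambda|\le h$. This gives the bias below, and Lemma 2.2 gives the second moment.

**Corollary 3.2 (Bias and Variance).** *For $w\in\mathcal W$ and $0<h\le1$,*
$$\|\mathbb Eg_h(w)-\nabla R(w)\|_*\lesssim h\Lambda(h)^5,\qquad\mathbb E\|g_h(w)\|_*^2\lesssim\Lambda(h)^2/h .$$
*If $\|\cdot\|_\circ$ is Euclidean and $h=n^{-1/3}$, then $\bar g_{n,h}(w)$ estimates $\nabla R(w)$ with root mean squared error $\tilde O(n^{-1/3})$, for all $d$ and $p$.*

In the original units, the two bounds are $\tilde O(BL^2Gh)$ and $\tilde O(B^2G^2L/h)$.

### 3.2 Uniform Error Bounds

Multi-epoch training evaluates gradients at parameters that depend on the sample, so it requires a uniform bound.

**Theorem 3.3 (Uniform Gradient Error).** *Let $\mathcal W$ have diameter at most $D$. Let $0<h\le1$ and $0<\delta<\frac12$, and put $k=4\log\frac{en(1+D)}{h\delta}$. With probability at least $1-\delta$,*
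$$\sup_{w\in\mathcal W}\|\bar g_{n,h}(w)-\nabla R(w)\|_*\lesssim k^5\Big(h+\sqrt{\frac p{nh}}+\frac p{nh}\Big).$$
*The bound holds simultaneously for all ways of breaking ties in the solver calls.*

For $p\le n$, the choice $h=(p/n)^{1/3}$ gives error $\tilde O((p/n)^{1/3})$. The number of extreme points of $\mathcal Z$ plays no role.

### 3.3 Stationarity Bounds

We use the standard criticality measure [15]
$$\chi(w)=\max\{-\nabla R(w)^\top u:\ w+u\in\mathcal W,\ \|u\|_\circ\le1\}.$$
It vanishes exactly at first-order stationary points of $R$ on $\mathcal W$. It equals $\|\nabla R(w)\|_*$ at distance at least one from the boundary.

Given $w_0\in\mathcal W$ and estimates $v_i$ of $\nabla R(w_i)$, consider the iteration
$$u_i\in\arg\min\{v_i^\top u:\ w_i+u\in\mathcal W,\ \|u\|_\circ\le1\},\qquad w_{i+1}=w_i+hu_i.\tag{1}$$
Away from the boundary, this is normalized gradient descent for the Euclidean norm and sign descent for the maximum norm. We run it for $K=\lceil h^{-2}\rceil$ steps.

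**Theorem 3.4 (Stationarity for the Decision Risk).**

i) *Let $p\le n$ and $h=(p/n)^{1/3}$. On the event of Theorem 3.3, every Clarke stationary point $w$ of the empirical PG loss on $\mathcal W$ satisfies $\chi(w)=\tilde O((p/n)^{1/3})$. This includes all local minimizers.*

ii) *On the same event, iteration (1) with $v_i=\bar g_{n,h}(w_i)$ satisfies $\frac1K\sum_{i<K}\chi(w_i)=\tilde O((p/n)^{1/3})$.*

iii) *Let $\|\cdot\|_\circ$ be Euclidean, let $\mathcal W$ be possibly unbounded, and let $h=\varepsilon\le1$. If each $v_i$ averages $g_h(w_i)$ over $\lceil\varepsilon^{-3}\rceil$ fresh samples, then (1) makes $O(\varepsilon^{-5})$ solver calls and $\frac1K\sum_{i<K}\mathbb E\chi(w_i)\lesssim\varepsilon\Lambda(\varepsilon)^5$.*

Part i) does not depend on the optimizer that found $w$. For comparison, an excess regret bound of order $n^{-1/2}$, combined with Theorem 3.1, would give only $\chi=\tilde O(n^{-1/4})$. The bound in [1] also requires a global minimizer.

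## 4 Lower Bounds and Examples

All constructions use $d=1$ and $\mathcal Z=\{0,1\}$, so that $\hat\pi(t)=\mathbf 1\{t<0\}$. Let $q_0(u)=\frac14e^{-|u|/2}$.

### 4.1 Optimality of the Rate

**Theorem 4.1 (Minimax Lower Bound).** *Let $1\le p\le n$ and $\mathcal W=[-1,1]^p$, with the maximum norm. There are an affine class and a finite family of distributions $P$, all satisfying Assumptions 1.1–1.3 with $B=L=G=1$, with the following property. Any possibly randomized functions $\hat v\in\mathbb R^p$ and $\hat w\in\mathcal W$ of $n$ samples satisfy*
$$\max_P\mathbb E\|\hat v-\nabla R(0)\|_*\gtrsim(p/n)^{1/3},\qquad\max_P\mathbb E\chi(\hat w)\gtrsim(p/n)^{1/3}.$$

Thus $\tilde\Theta(p/\varepsilon^3)$ samples are necessary and sufficient for $\varepsilon$-stationarity in the worst case. Neither another surrogate nor unlimited computation does better. Taking $p=1$ shows that the Euclidean rate in Corollary 3.2 is also optimal up to logarithms.

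### 4.2 The Choice of $h$

The polyhedral value bounds in [1] do not deteriorate as $h\to0$. The quality of local minimizers does.

**Proposition 4.2 (Spurious Local Minima).** *Let $h=h_n\to0$ with $nh\to\infty$. There are instances with $p=1$ and $\mathcal W=[-1,1]$, satisfying Assumptions 1.1–1.3 with $B=L=G=1$, for which the following event has positive limiting probability: the empirical PG loss has a local minimizer with $\chi\gtrsim(nh)^{-1/2}$.*

For $h=n^{-1/2}$, this lower bound is $n^{-1/4}$. For $h=n^{-1/3}$, all local minimizers have $\chi=\tilde O(n^{-1/3})$ with high probability.

### 4.3 Limits of Automatic Smoothness

**Proposition 4.3 (A Logarithm Is Necessary).** *There is an affine instance with $\mathcal W=[-1,1]$, satisfying Assumptions 1.1–1.3, in which $R'(w)=c\,w\log|w|+O(|w|)$ for some $c>0$.*

**Example 4.4 (Gradients with the Wrong Sign).** Let $Y=1$, $X\sim q_0$, and
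$$f_w(x)=x-\alpha(w)v(x),\qquad v(x)=\cos(2\pi x/h)-\tfrac12,$$
where $\alpha(0)=0$ and $\alpha'(0)=1$. Then
$$R'(0)=q_0(0)v(0)=\tfrac18,\qquad \mathbb Eg_h(0)=\frac1h\int_{-ah}^{(1-a)h}q_0v=-\tfrac18+O(h).$$
With $\alpha(w)=w$, the class is affine and the density condition holds at $w=0$. Hence Assumption 1.2 is needed at neighboring parameters too.

Now take $\alpha(w)=ch^2\sin(w/(ch^2))$ for a small constant $c$. The map $x\mapsto f_w(x)$ has first derivative $1+O(ch)$ and second derivative $O(c)$. So Assumption 1.2 holds for every $w$, and the Jacobian is bounded. Hence the second-derivative bound in Assumption 1.3 cannot be dropped either.

## 5 Conclusion

For smooth parametrizations, the assumption that makes PG losses accurate in value also makes the decision risk smooth and makes PG gradients rate-optimal estimates of its gradient. This gives guarantees for the points that first-order training actually finds.

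These guarantees concern stationarity, not global optimality, and they exclude nonsmooth parametrizations such as ReLU networks. Two quantitative gaps remain. The correct power of the logarithm in Theorem 3.1 lies between one and five. For dimension-free Euclidean stationarity, we have shown only that the sample complexity lies between $\varepsilon^{-3}$ and $\tilde O(\varepsilon^{-5})$.

## References

1. V. Gupta and M. Huang. Decision-focused learning with directional gradients. *NeurIPS*, 2024.
2. D. McAllester, T. Hazan and J. Keshet. Direct loss minimization for structured prediction. *NeurIPS*, 2010.
3. Y. Song, A. Schwing, R. Zemel and R. Urtasun. Training deep neural networks via direct loss minimization. *ICML*, 2016.
4. L. J. Hong and G. Liu. Pathwise estimation of probability sensitivities through terminating or steady-state simulations. *Operations Research*, 2010.
5. P.-C. Aubin-Frankowski, Y. De Castro, A. Parmentier and A. Rudi. Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200.
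6. Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. *NeurIPS*, 2020.
7. O. Bennouna, J. Zhang, S. Amin and A. Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479.
8. W. Benslimane, T. Ye, P. Van Hentenryck and P. Grigas. Decision-focused on-policy learning for contextual linear optimization with partial feedback. arXiv:2606.01081.
9. K. Ziliaskopoulos, A. Vinel and A. E. Smith. The curvature of regret in contextual linear optimization. arXiv:2610.01980.
10. S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.
11. J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
12. R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
13. F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.
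14. J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.
15. A. Conn, N. Gould and P. Toint. *Trust-Region Methods*. SIAM, 2000.
16. F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

## Appendix A: Omitted Proofs

We repeatedly use the following consequence of $\mathbb Ee^\Gamma\le3$:
$$\mathbb E[\Gamma^2\mathbf 1\{\Gamma>k\}]\le e^{-k/2}\,\mathbb E[\Gamma^2e^{\Gamma/2}]\lesssim e^{-k/2}.\tag{2}$$
Since $\Gamma\ge1$, this also bounds $\mathbb P(\Gamma>k)$ and $\mathbb E[\Gamma\mathbf 1\{\Gamma>k\}]$.

### A.1 Proof of Lemma 2.1

The function $V$ is concave and 1-Lipschitz, with $\nabla V=\hat\pi$ almost everywhere. The density $q$ of $T$ is locally Lipschitz, with $\|\nabla q\|\le q$ almost everywhere. Hence $q\in W^{1,1}$, and we may integrate by parts against bounded Lipschitz functions.

*Part a).* By concavity, $-\nabla^2V_\sigma$ is positive semidefinite. Let $\tau_\sigma$ be its trace. Then
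$$\mathbb E\tau_\sigma(T)=-\int q\,\Delta V_\sigma=\int\nabla V_\sigma^\top\nabla q\le1 .$$
The heat equation gives $V-V_\sigma=\int_0^\sigma s\,\tau_s\,ds$, which proves the first two claims. The third follows from $\|\nabla_t\ell_\sigma\|=\|\nabla^2V_\sigma\, y\|\le\tau_\sigma$.

*Part b).* The function $V-V_\sigma$ is nonnegative, bounded and Lipschitz. Therefore
$$|\mathbb E[\ell(T,y)-\ell_\sigma(T,y)]|=\Big|\int q\;y^\top\nabla(V-V_\sigma)\Big|=\Big|\int(V-V_\sigma)\,y^\top\nabla q\Big|\le\int(V-V_\sigma)\,q\le\frac{\sigma^2}2 .$$

*Part c).* Let $v\neq0$, and let $\mathrm{He}_j$ be the $j$-th Hermite polynomial. Differentiating the Gaussian density shows that the derivative equals
$$(\|v\|/\sigma)^j\;\mathbb E\big[\ell(t+sv+\sigma\xi,y)\,\mathrm{He}_j(\xi^\top v/\|v\|)\big].$$
Now use $|\ell|\le1$ and $\mathbb E\,\mathrm{He}_j(N(0,1))^2=j!$. ∎

### A.2 Proof of Lemma 2.2

Fix $t$ and put $\psi(b)=V(t)+b^\top\hat\pi(t)-V(t+b)$. This function is convex and nonnegative, and $\psi(0)=0$. For a unit vector $e$, let $\zeta=e^\top\xi$. Jensen's inequality, applied conditionally on $\zeta$, gives
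$$V(t)-V_{2r}(t)=\mathbb E\psi(2r\xi)\ge\mathbb E\psi(2r\zeta e)\ge\mathbb E[\zeta\mathbf 1\{\zeta\ge1\}]\,\psi(2re)\ge\tfrac15\psi(2re).$$
By convexity, $\psi\le5(V(t)-V_{2r}(t))$ on the whole ball of radius $2r$.

Let $b=t'-t$. Since $V(t'+re)\le V(t')+re^\top z'$,
$$\psi(b+re)\ge\psi(b)+re^\top(\hat\pi(t)-z')\ge re^\top(\hat\pi(t)-z').$$
Maximizing over $e$ and using $\|\hat\pi(t)-z'\|\le2$ proves the first claim. Lemma 2.1a gives $\mathbb ES_r(T)\le5\cdot2r^2/r=10r$. ∎

### A.3 Proof of Theorem 3.1

For $\theta=(w,\lambda)$, write $T_\theta=f_w(X)+\lambda Y$. Given $Y$, this is a translate of $f_w(X)$, so Lemmas 2.1 and 2.2 apply to it conditionally. They also apply to $T_\theta+\sigma\xi$, conditionally on $(Y,\xi)$. For a unit direction $u$ in the enlarged parameter space, $\|\partial_uT_\theta\|\le\Gamma$ and $\|\partial_u^2T_\theta\|\le\Gamma^2$.

Let $\Omega$ be the open convex set of $\theta$ with $\operatorname{dist}(w,\mathcal W)<\frac12$. Define
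$$R_\sigma(\theta)=\mathbb E\ell_\sigma(T_\theta,Y),\qquad D_\sigma=R_\sigma-R_{2\sigma}.$$
These functions are $C^2$ by Lemma 2.1c and dominated convergence. By Lemma 2.1b, wherever the assumptions hold,
$$|R_\sigma-\bar R|\le\sigma^2/2,\qquad|D_\sigma|\le3\sigma^2 .\tag{3}$$

**Lemma A.1 (One Scale).** *For $0<\sigma\le\frac12$, $\theta\in\Omega$ and $\|u\|_\circ=1$,*
$$|\partial_uD_\sigma(\theta)|\lesssim\sigma\Lambda(\sigma)^2,\qquad|\partial_u^2D_\sigma(\theta)|\lesssim\Lambda(\sigma)^4 .$$

*Proof.* Set
$$k=\lceil4\Lambda(\sigma)\rceil,\qquad\rho=\frac{\sigma}{2k},\qquad A=\{\Gamma\le k\},\qquad\phi=\ell_\sigma-\ell_{2\sigma}.$$
By (2), $\mathbb E[\Gamma^2\mathbf 1_{A^c}]\lesssim\sigma^2$. Write $\dot T=\partial_uT_\theta$ and $\ddot T=\partial_u^2T_\theta$. Consider the truncated and linearized function
$$F(s)=\mathbb E[\mathbf 1_A\,\phi(T_\theta+s\dot T,Y)].$$

*Step 1: $F$ is small on $[-\rho,\rho]$.* Let $|s|\le\rho$. The assumptions hold along the segment from $\theta$ to $\theta+su$. On $A$,
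$$\|T_{\theta+su}-T_\theta-s\dot T\|\le k^2s^2/2\le\sigma^2 .$$
The linearized prediction need not have a density, so we center Lemma 2.2 at the true prediction $T_{\theta+su}$. This gives
$$\mathbb E\big[\mathbf 1_A|\phi(T_\theta+s\dot T,Y)-\phi(T_{\theta+su},Y)|\big]\le\sum_{m=1}^2\mathbb ES_{\sigma^2}(T_{\theta+su}+m\sigma\xi)\le20\sigma^2 .$$
Together with (3), we obtain $|F(s)|\le23\sigma^2+2\,\mathbb P(A^c)\lesssim\sigma^2$.

*Step 2: $F$ is close to a polynomial.* Lemma 2.1c gives $|F^{(j)}|\le2\sqrt{j!}\,(k/\sigma)^j$ for every $j$. Let $P$ be the Taylor polynomial of $F$ at zero of degree $k-1$. On $[-\rho,\rho]$,
$$|F-P|\le2(k\rho/\sigma)^k=2^{1-k}\lesssim\sigma^2 .$$
Thus $M:=\max_{[-\rho,\rho]}|P|\lesssim\sigma^2$.

Bernstein's inequality [12, Ch. 4] states that a polynomial of degree at most $k$ bounded by $M$ on $[-\rho,\rho]$ satisfies $|P'(s)|\le kM/\sqrt{\rho^2-s^2}$. Apply it to $P$, and then to $P'$ on $[-\rho/2,\rho/2]$. Since $k\ge3$, the first two derivatives of $P$ and $F$ agree at zero. Hence
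$$|F'(0)|\le kM/\rho\lesssim k^2\sigma,\qquad|F''(0)|\le4k^2M/\rho^2\lesssim k^4 .$$

*Step 3: return to $D_\sigma$.* With derivatives of $\phi$ taken in its first argument at $(T_\theta,Y)$,
$$\partial_uD_\sigma=F'(0)+\mathbb E[\mathbf 1_{A^c}\nabla\phi^\top\dot T],$$
$$\partial_u^2D_\sigma=F''(0)+\mathbb E[\mathbf 1_A\nabla\phi^\top\ddot T]+\mathbb E\big[\mathbf 1_{A^c}(\dot T^\top\nabla^2\phi\,\dot T+\nabla\phi^\top\ddot T)\big].$$
By Lemma 2.1c, the two expectations over $A^c$ are $O(\sigma)$ and $O(1)$, respectively. By Lemma 2.1a, the remaining expectation is at most $k^2\,\mathbb E\|\nabla\phi\|\le2k^2$ in absolute value. ∎

*Proof of the theorem.* By (3),
$$\bar R=R_1+\sum_{j\ge1}D_{2^{-j}}.$$
Lemma A.1 shows that the series of gradients converges uniformly on $\Omega$, so $\bar R$ is $C^1$ there.

By polarization, a bound on $\partial_u^2$ for all unit $u$ bounds mixed second derivatives up to a factor of two. Lemma 2.1c then shows that $\nabla R_1$ is $O(1)$-Lipschitz. Applying Lemma A.1 to each remaining term,
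$$\|\nabla\bar R(\theta)-\nabla\bar R(\theta')\|_*\lesssim r+\sum_{j\ge1}\min\{j^4r,\ j^22^{-j}\}\lesssim r\Lambda(r)^5 .$$
The last step splits the sum at $j=\lceil\log_2(2/r)\rceil$. ∎

### A.4 Proof of Corollary 3.2

The Lipschitz function $\lambda\mapsto V(t+\lambda y)$ has derivative $\ell(t+\lambda y,y)$ almost everywhere. Therefore
$$\mathbb E\hat\ell_h(f_w(X),Y)=\frac1h\int_{-(1-a)h}^{ah}\bar R(w,\lambda)\,d\lambda .$$
Both perturbed costs have densities, so $V$ is almost surely differentiable at them. By dominated convergence, the left side has gradient $\mathbb Eg_h(w)$. Theorem 3.1 lets us differentiate the right side under the integral, and bounds the bias by a constant times
$$\frac1h\int_0^h\lambda\Lambda(\lambda)^5d\lambda\lesssim h\Lambda(h)^5 .$$

Let $\Delta$ be the difference of the two solver outputs in $g_h(w)$. Then $\|\Delta\|\le2$, and $\|\Delta\|\le2S_h(f_w(X))$ by Lemma 2.2. Hence $\mathbb E\|\Delta\|^2\le40h$. Since $\|g_h\|_*\le\Gamma\|\Delta\|/h$, for every $k\ge1$,
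$$\mathbb E[\|g_h\|_*^2\mathbf 1\{\Gamma\le k\}]\le40k^2/h .\tag{4}$$
Taking $k=4\Lambda(h)$, the event $\{\Gamma>k\}$ contributes $O(1)$ by (2). This proves the second-moment bound.

In Euclidean norm, the mean squared error of $\bar g_{n,h}(w)$ is consequently $O(h^2\Lambda(h)^{10}+\Lambda(h)^2/(nh))$. ∎

### A.5 Proof of Theorem 3.3

With probability at least $1-3ne^{-k}\ge1-\delta/3$, all samples have $\Gamma\le k$. We may therefore replace $g_h$ by $\tilde g=g_h\mathbf 1\{\Gamma\le k\}$. By (2), this changes its mean by $O(e^{-k/2}/h)=O(h)$. Write $\mathbb E_n$ for the sample average.

*A finite set of parameters.* Choose an $h^2$-net $\mathcal N\subset\mathcal W$ of size at most $(1+2D/h^2)^p$. Choose a $\frac12$-net $\mathcal U$ of the unit ball of size at most $5^p$. Then
$$\|v\|_*\le2\max_{u\in\mathcal U}|v^\top u|,\qquad \log(|\mathcal N||\mathcal U|/\delta)\lesssim pk.$$
We have $\|\tilde g\|_*\le2k/h$ and the variance bound (4). Bernstein's concentration inequality and a union bound give, with probability at least $1-\delta/3$,
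$$\max_{w\in\mathcal N}\|\mathbb E_n\tilde g(w)-\mathbb E\tilde g(w)\|_*\lesssim\sqrt{\frac{k^3p}{nh}}+\frac{k^2p}{nh}.\tag{5}$$

*The remaining parameters.* Let $w\in\mathcal N$ and $w'\in\mathcal W$ with $\|w'-w\|_\circ\le h^2$. On $\{\Gamma\le k\}$, the predictions differ by at most $kh^2$, and the Jacobians differ by at most $2k^2h^2$ in operator norm. Let $T^\pm_w$ be the two perturbed costs at $w$. For any tie-breaking at $w'$, Lemma 2.2 gives
$$\|\tilde g(w')-\tilde g(w)\|_*\le Q_w:=4k^2h+\frac kh\big(S_{kh^2}(T_w^+)+S_{kh^2}(T_w^-)\big).$$
The variable $Q_w$ does not depend on $w'$. It satisfies $0\le Q_w\le8k^2/h$ and $\mathbb EQ_w\le24k^2h$. A second use of Bernstein's concentration inequality gives, with probability at least $1-\delta/3$,
$$\max_{w\in\mathcal N}\mathbb E_nQ_w\lesssim k^2h+\frac{k^3p}{nh}.\tag{6}$$

Finally, $\|\mathbb E\tilde g(w)-\nabla R(w)\|_*\lesssim k^5h$ by Corollary 3.2, and $\|\nabla R(w)-\nabla R(w')\|_*\lesssim h$ by Theorem 3.1. Adding these bounds to (5) and (6) completes the proof. ∎

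### A.6 Proof of Theorem 3.4

*Part i).* At a Clarke stationary point $w$, some Clarke subgradient $v$ of the empirical loss satisfies $v^\top(w'-w)\ge0$ for all $w'\in\mathcal W$. Thus $\chi(w)\le\|v-\nabla R(w)\|_*$. By the sum and chain rules [16, §2.3], $v$ is a convex combination of values of $\bar g_{n,h}(w)$ under different tie-breaking choices. Theorem 3.3 applies to each of them.

*Parts ii) and iii).* The iterates stay in $\mathcal W$ by convexity. Let $e_i=\|v_i-\nabla R(w_i)\|_*$. The choice of $u_i$ implies $\nabla R(w_i)^\top u_i\le-\chi(w_i)+2e_i$. Integrating Theorem 3.1 along the step gives, for a universal constant $C$,
$$R(w_{i+1})\le R(w_i)-h\chi(w_i)+2he_i+Ch^2\Lambda(h)^5 .$$
Summing, and using $|R|\le1$ and $K\ge h^{-2}$,
$$\frac1K\sum_{i<K}\chi(w_i)\le2h+\frac2K\sum_{i<K}e_i+Ch\Lambda(h)^5 .$$
For ii), bound every $e_i$ by Theorem 3.3. For iii), apply Corollary 3.2 conditionally on $w_i$ to get $\mathbb Ee_i\lesssim\varepsilon\Lambda(\varepsilon)^5$. ∎

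### A.7 Proof of Theorem 4.1

Let $X=(U,I)$, where $U\sim q_0$ and $I$ is independent and uniform on $\{1,\dots,p\}$. Let $f_w(X)=U-w_I$. Put $b=\frac14(p/n)^{1/3}$ and
$$m_\pm(u)=\tfrac18\big[\max\{-1,\min\{u,1\}\}\pm(b-|u|/2)_+\big].$$
For $s\in\{\pm\}^p$, let $P_s$ give $Y\in\{-1,1\}$ the conditional mean $m_{s_I}(U)$.

*The assumptions hold.* We have $|m_\pm|\le\frac18$, and $m_\pm$ is $\frac3{16}$-Lipschitz. Hence $q_0(1+ym_\pm)$ has a $(\frac12+\frac3{14})$-Lipschitz logarithm. The density of $f_w(X)$ given $Y=y$ is a positive combination of translates of these functions, so Assumption 1.2 holds. Assumption 1.3 holds with $\Gamma=1$.

*Both errors separate across coordinates.* The dual norm is $\ell_1$, and
$$\partial_jR(w)=p^{-1}q_0(w_j)\,m_{s_j}(w_j).$$
The two possible values of $p\,\partial_jR(0)$ differ by $b/16$.

If $|w_j|\ge\frac12$, then $\partial_jR(w)$ has the sign of $w_j$, so the descent direction points inward. Every coordinate can therefore move at least $\frac12$ in its descent direction. This gives $\chi(w)\ge\frac12\|\nabla R(w)\|_1$. Moreover, $q_0$ is bounded below on $[-1,1]$, and there
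$$|m_+(u)|+|m_-(u)|=\tfrac14\max\{|u|,(b-|u|/2)_+\}\ge b/6 .$$
Thus each of the two errors is at least $p^{-1}\sum_jE_{j,s_j}$. Here $E_{j,\pm}\ge0$ are functions of the output alone, and $E_{j,+}+E_{j,-}\ge cb$ for a universal $c>0$.

*Assouad's argument.* Two sign variables with means $m,m'\in[-\frac18,\frac18]$ have Kullback–Leibler divergence at most $2(m-m')^2$. The difference $m_+-m_-$ is at most $b/4$ and is supported on a set of $q_0$-probability at most $b$. So if $s$ and $s'$ differ only in coordinate $j$,
$$\mathrm{KL}(P_s^n\,\|\,P_{s'}^n)\le nb^3/(8p)\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. It follows that $\mathbb E_sE_{j,s_j}+\mathbb E_{s'}E_{j,s'_j}\ge cb/2$. Averaging over $s$ and $j$ gives expected error at least $cb/4$. ∎

### A.8 Proof of Proposition 4.2

Let $f_w(U)=U-w$ with $U\sim q_0$. Let $Y\in\{-1,1\}$ be independent of $U$, with mean $\mu=(nh)^{-1/2}$. Then $R'(w)=\mu q_0(w)$, so $\chi\gtrsim\mu$ on $[-\frac12,\frac12]$.

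Here $g_h(w)=h^{-1}Y\mathbf 1\{U\in I_Y(w)\}$ almost surely, where $I_Y(w)$ is a closed interval of length $h$ containing $w$. For large $n$, the intervals at $w=-\frac12$ and $w=\frac12$ are disjoint. By the Lindeberg central limit theorem, the two variables $\sqrt{nh}\,\bar g_{n,h}(\pm\frac12)$ converge jointly to independent normals, each with mean and variance $q_0(\frac12)$.

With positive limiting probability, the empirical PG loss thus has negative derivative at $-\frac12$ and positive derivative at $\frac12$. It then has a local minimizer between these points. ∎

### A.9 Proof of Proposition 4.3

Let $Y=1$, $X=(U,A)$ and $f_w(X)=U-wA$. Put $\varphi(u)=u\log|u|\cdot\mathbf 1\{|u|\le1\}$. For a small constant $c_0>0$, give $X$ the density
$$q(u,s)=\tfrac12\big[q_0(u)+c_0\varphi(u)(3s^2-1)\big],\qquad(u,s)\in\mathbb R\times[-1,1].$$
Assumption 1.3 holds with $\Gamma=1$.

For $|w|\le2$, the density of $f_w(X)$ is $\bar q_w+c_0e_w$, where
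$$\bar q_w(t)=\tfrac12\int_{-1}^1q_0(t+ws)\,ds,\qquad e_w(t)=\tfrac12\int_{-1}^1\varphi(t+ws)(3s^2-1)\,ds .$$
The function $\bar q_w$ has a $\frac12$-Lipschitz logarithm. It is uniformly bounded below on $[-3,3]$, which contains the support of $e_w$. The functions $e_w$ are uniformly bounded, and $e_0=0$. To verify Assumption 1.2 for small $c_0$, it remains to bound $e_w'$ uniformly for $w\ne0$.

On $[-5,5]$, $\varphi'(u)-\log|u|$ is bounded almost everywhere. Since $3s^2-1$ integrates to zero,
$$\int_{-1}^1\log|t+ws|\,(3s^2-1)\,ds=\int_{-1}^1\log|t/w+s|\,(3s^2-1)\,ds .$$
The right side is a continuous function of $t/w$ that vanishes at infinity. It is therefore bounded, as required.

Finally, $R(w)=\mathbb P(U<wA)$. For $|w|\le1$, the symmetry of $q_0$ gives
$$R'(w)=\int_{-1}^1s\,q(ws,s)\,ds=\frac{c_0w}2\int_{-1}^1s^2(3s^2-1)\log|ws|\,ds=\frac{4c_0}{15}\,w\log|w|+O(|w|).\qquad∎$$
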